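# Optimal Rank–Accuracy Trade-offs for Burer–Monteiro Factorization via Graded Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burer–Monteiro method solves a semidefinite program by local search over a factor $U$ with $k$ columns, where $X=UU^\top$. For general programs with $m$ constraints, existing landscape guarantees need $k$ of order $\sqrt m$, far above the ranks used in learning. We determine what local search can achieve at smaller ranks. We construct a smooth penalty that is convex in a hidden variable and charges each column of $U$ a different weight. For every feasible, normalized trace-bounded program, every approximate second-order stationary point has error $O\big(\sqrt{\log(2+m/k^2)}/k\big)$. When each constraint has its own scale, the error is $O\big(\sqrt{\log(2+m/k^2)/k}\big)$. No genericity, random perturbation, restricted isometry or Slater condition is needed, and a deterministic single-loop method reaches such a point in polynomially many steps. Both rates are optimal once $m/k^2$ exceeds a constant: on some instances, no matrix of rank $k$ does better. As an application, local search over projection matrices finds Johnson–Lindenstrauss embeddings in the sharp dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2N))$ for $N$ points.

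## 1 Introduction

Metric learning, low-rank classification and dimension reduction all seek a positive semidefinite matrix that satisfies many linear constraints. The usual approach, due to Burer and Monteiro (2003), writes $X=UU^\top$ with $U\in\mathbb R^{n\times k}$ and runs a local method on $U$. Its general theory is built around the Barvinok–Pataki rank $k\approx\sqrt{2m}$, at which an exact solution always exists (Barvinok, 1995; Pataki, 1998).

In learning problems, $m$ counts examples or pairs of examples, the rank is much smaller than $\sqrt m$, and approximate solutions suffice. Mei et al. (2017) obtained guarantees in this regime for Max-Cut and related programs. Bhojanapalli et al. (2018) noted that those results do not cover general programs, and asked for a finer understanding of the trade-off between rank and ease of optimization. We address the following form of that question.

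> How accurate can all second-order stationary points of a rank-$k$ formulation of a general semidefinite program be made? Must they be less accurate, in the worst case, than the best matrix of rank $k$?

Our starting point is the analysis of constrained exploration by Wolf, Fatkhullin and He (2026). They observe that a convex penalty preserves the convexity hidden behind a policy parametrization. A local method therefore solves the penalized problem globally, and strong duality converts the penalty gap into separate bounds on the objective and the constraints. Their argument needs a locally invertible parametrization that can follow segments toward the optimum. A low-rank factorization cannot follow such segments. We show that unequal column weights inside the penalty compensate for this, at the smallest possible cost.

**Contributions.** The results involve a scaling parameter $R\ge1$, equal to $1$ for trace-bounded programs, and the rate

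$$\mathcal E(k):=\frac{\sqrt{\min\{R,k\}\,\log(2+m/k^2)}}{k}.$$

- **(C1)** We introduce the *graded penalty* and prove that all its approximate second-order stationary points have error $O(\mathcal E(k))$, on every instance. The guarantee holds for the last iterate of a deterministic descent method, and almost surely for the limit of randomly initialized gradient descent.
- **(C2)** We prove a matching lower bound against all matrices of rank $k$. This determines, up to universal constants, the rank needed for a given accuracy.
- **(C3)** We give an objective over projection matrices whose second-order stationary points are all Johnson–Lindenstrauss embeddings of optimal dimension.

## 2 Related Work

**Burer–Monteiro Landscapes.** For smooth programs with generic costs, second-order points are optimal once $k(k+1)/2>m$ (Boumal et al., 2016). Smoothed analyses extend this to approximate stationarity and polynomial time (Bhojanapalli et al., 2018; Cifuentes and Moitra, 2022). Spurious points exist below that rank (Waldspurger and Waters, 2020) and, for exceptional costs, above it (O'Carroll et al., 2022).

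Guarantees at small rank rely on structure. Mei et al. (2017) prove a relative gap of $O(1/k)$ for Max-Cut, and recent work treats further structured classes (Wu, 2026; arXiv:2612.40367). Those results keep exact feasibility and are not implied by ours. We allow arbitrary linear constraints and control their largest violation.

**Approximate Rank Reduction.** Rank $O(\varepsilon^{-2}\log m)$ gives accuracy $\varepsilon$ by Gaussian projection for positive semidefinite constraint matrices (So et al., 2008), and by Frank–Wolfe steps for trace-bounded programs (Hazan, 2008). In the latter setting we reduce the rank to $O(\varepsilon^{-1}\sqrt{\log(2+\varepsilon^2m)})$.

For Euclidean embeddings, Jain (2026) recently proved that dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2N))$ suffices. This matches the lower bounds of Larsen and Nelson (2017) and Alon and Klartag (2017). Tsikouras et al. (2024) asked whether optimization can find low-distortion embeddings. They showed that the maximum distortion has bad local minima over matrices, and reached dimension $O(\varepsilon^{-2}\log N)$ by optimizing over Gaussian samplers instead.

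**Discrepancy and Regularization.** Our smooth maximum comes from Allen-Zhu et al. (2015) and Pesenti and Vladu (2023). The latter use it to prove the theorem of Spencer (1985) by moving orthogonally to the most heavily weighted constraints. We use the same device; see also Lovett and Meka (2015).

Unequal column weights are a known way to select ordered eigenvectors (Brockett, 1991; Bao et al., 2020). Burer and Monteiro (2005) added a determinant term to encourage rank deficiency near the Barvinok–Pataki rank. That rank deficiency certifies optimality is classical (Journée et al., 2010). Our new step uses unequal weights to produce $\Omega(k^2)$ directions of negative Lagrangian curvature, which is enough room for a discrepancy argument.

## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For $B\succ0$, let $\|w\|_B^2=w^\top Bw$. The columns of $U$ are $u_1,\dots,u_k$. Logarithms are natural, and asymptotic notation hides only universal constants.

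**Second-Order Stationarity.** A point $U$ is a $(\xi,\zeta)$-*second-order stationary point* (SOSP) of $P$ if

$$\|\nabla P(U)\|_F\le\xi\qquad\text{and}\qquad\nabla^2P(U)[\Delta,\Delta]\ge-\zeta\|\Delta\|_F^2\quad\text{for all }\Delta .$$

Every local minimum has this property.

## 4 Problem Formulation

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and $b\in\mathbb R^m$, consider

$$F^*:=\min_{X\succeq0}\ \langle C,X\rangle\quad\text{s.t.}\quad\langle A_i,X\rangle\le b_i,\quad i\in[m].\tag{SDP}$$

An equality is written as two inequalities. The *violation* of $X$ is $v(X):=\max_i[\langle A_i,X\rangle-b_i]_+$. An additive error is meaningful only after fixing units, which we do as follows.

**Assumption 4.1 (Scaling).** The program is feasible. We are given $R\ge1$ and *scale matrices* $B_1,\dots,B_m$ such that:

1. $I/R\preceq B_i\preceq I$, $\ -B_i\preceq A_i\preceq B_i$, and $|b_i|\le1$ for all $i$.
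2. Each inequality $\langle B_i,X\rangle\le1$ is among the constraints, and so is the trivial inequality $\langle0,X\rangle\le0$.
3. $|\langle C,X\rangle|\le\omega(X):=\max_i\langle B_i,X\rangle$ for all $X\succeq0$.

If the inequalities in item 2 hold on the feasible set, they can be appended, giving at most $2m+1$ constraints. For $X\succeq0$, the assumption implies

$$v(X)=\max_i\big(\langle A_i,X\rangle-b_i\big)\ge\omega(X)-1,\qquad\operatorname{Tr}X\le R\,\omega(X).\tag{1}$$

In particular, the feasible set is compact and a minimizer $X^*$ exists. Two **examples** describe the extreme values of $R$.

- **(Trace-Bounded Programs)** If $\operatorname{Tr}X\le1$ is a constraint and $\|C\|,\|A_i\|,|b_i|\le1$, take $B_i=I$ and $R=1$. This includes large-margin classification of matrices, with constraints $y_i\langle S_i,X\rangle\ge\gamma$ and $\|S_i\|\le1$.
- **(Euclidean Embeddings)** To preserve the length of a unit vector $x$, impose $\pm\frac12x^\top Xx\le\pm\frac12$ with scale matrix $\frac12(xx^\top+I/n)$. Here $R=2n$, and $X=I$ is feasible for any collection of such vectors.

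## 5 Graded Penalty Method

Fix the rank $k$ and set

$$\rho:=\min\{R,k\},\qquad q:=\Big\lceil\log\Big(3+\frac{50m}{k^2}\Big)\Big\rceil,\qquad\delta:=\frac{240\sqrt{q\rho}}{k},\qquad\tau:=\delta\,m^{-1/q}.$$

Then $q\ge2$ and $\delta=\Theta(\mathcal E(k))$. We assume $\delta\le1$ when analyzing the method, so that $k\ge240$. If $\delta>1$, the matrix $X=0$ already has violation and objective error below $\delta$.

**Smooth Maximum.** For $g\in\mathbb R^m$, define

$$\Phi(g):=\min_{t>\max_ig_i}\Big\{t+\frac{\tau}{q-1}\sum_{i=1}^m\Big(\frac{\tau}{t-g_i}\Big)^{q-1}\Big\}.$$

This function is convex, analytic and within $2\delta$ of $\max_ig_i$. Its gradient is a probability vector, found by solving one monotone scalar equation (Lemma B.1).

**Graded Residuals.** Let $D=\operatorname{diag}(d_1,\dots,d_k)$ with $d_j=\delta j/k$. For a penalty parameter $\beta\ge2$, we minimize

$$P(U):=\frac{\langle C,UU^\top\rangle}{\beta}+\Phi(g(U)),\qquad g_i(U):=\langle A_i,UU^\top\rangle-b_i+\langle B_i,UDU^\top\rangle.\tag{GP}$$

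For trace-bounded programs, the extra term amounts to adding the weight decay $\sum_jd_j\|u_j\|^2$ to the objective.

**Hidden Gradients.** The function $P$ is convex in the hidden variable $(UU^\top,UDU^\top)$. With $p=\nabla\Phi(g(U))$, its gradient in that variable is the pair

$$Z:=\frac C\beta+\sum_ip_iA_i,\qquad M:=\sum_ip_iB_i.$$

This pair plays the role of the pseudo-reward of Wolf et al. (2026). It gives the gradient $\nabla P(U)=2(ZU+MUD)$, and it will also certify global optimality.

The algorithm takes standard gradient and negative-curvature steps, with parameters

$$\kappa:=\frac{qk}{\delta},\qquad\xi:=\frac{\delta^2}{8Rqk^2},\qquad\zeta:=\frac{\delta}{4R},\qquad L_1:=260R\kappa,\qquad L_2:=2^{14}R^{3/2}\kappa^2 .$$

> **Algorithm 1 (Graded Penalty Method).** Start from $U=0$ and repeat:
>
> 1. If $\|\nabla P(U)\|_F>\xi$, set $U\leftarrow U-\nabla P(U)/L_1$.
> 2. Otherwise, if some $\Delta$ with $\|\Delta\|_F=1$ has $\nabla^2P(U)[\Delta,\Delta]<-\zeta$, choose its sign so that $\langle\nabla P(U),\Delta\rangle\le0$, and set $U\leftarrow U+(2\zeta/L_2)\Delta$.
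> 3. Otherwise, return $U$.

### 5.1 Theoretical Analysis

Our main theorem bounds the exact-penalty gap. It needs no constraint qualification.

**Theorem 5.1 (Global Optimality of Stationary Points).** *Let Assumption 4.1 hold, with $\delta\le1$ and $\beta\ge2$. If $U$ is any $(\xi,\zeta)$-SOSP of (GP), then $X=UU^\top$ satisfies*

$$\langle C,X\rangle-F^*+\beta\,v(X)\le4\beta\delta .$$

*In particular, $v(X)\le4\delta$ when $C=0$.*

*Proof (Sketch).* By hidden convexity, it suffices to show $Z+2\delta M\succeq0$. If this fails, no column of $U$ can be small. Stationarity then makes each column an approximate generalized eigenvector of $(Z,M)$, with its own eigenvalue $-d_j$. Adding eigenvectors of expensive columns to cheap columns gives $\Omega(k^2)$ directions with Lagrangian curvature $-\Omega(\delta)$. We use half of these dimensions to hold the heaviest constraints fixed to first order. In some remaining direction, the other constraints add curvature only $O(q\rho/(\delta k^2))$, which contradicts second-order stationarity. Appendix C gives the full proof. ∎

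To separate the objective from the constraints, we use a Lagrange multiplier.

**Assumption 5.2 (Strong Duality).** There is $y^*\in\mathbb R^m_{\ge0}$ such that $\langle C,X\rangle+\sum_iy_i^*(\langle A_i,X\rangle-b_i)\ge F^*$ for all $X\succeq0$. We write $\nu^*=\|y^*\|_1$.

Feasibility problems satisfy this with $\nu^*=0$, including those with no strictly feasible point. The next step is the exact-penalty translation used by Wolf et al. (2026).

**Corollary 5.3.** *In the setting of Theorem 5.1, let Assumption 5.2 hold and $\beta\ge2\nu^*+2$. Then*

$$v(X)\le8\delta\qquad\text{and}\qquad|\langle C,X\rangle-F^*|\le4\beta\delta .$$

*Proof.* Strong duality gives $\langle C,X\rangle-F^*\ge-\nu^*v(X)\ge-\frac\beta2v(X)$. Together with Theorem 5.1, this yields $v(X)\le8\delta$, and hence $\langle C,X\rangle-F^*\ge-4\beta\delta$. The upper bound follows from Theorem 5.1 and $v(X)\ge0$. ∎

### 5.2 Iteration and Rank Complexity

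**Theorem 5.4 (Last-Iterate Convergence).** *Let Assumption 4.1 hold, with $\delta\le1$ and $\beta\ge2$.*

1. *Algorithm 1 returns a $(\xi,\zeta)$-SOSP after $O(R^6k^{12})$ exact gradient and Hessian evaluations.*
2. *Draw $U_0$ from a density with bounded support. For every sufficiently small constant step size, gradient descent on $P$ converges almost surely to a $(0,0)$-SOSP.*

The proof is in Appendix D. The next result shows that even a global search over matrices of rank $k$ cannot improve the rate.

**Theorem 5.5 (Lower Bound).** *There are universal constants $c_0,C_0>0$ with the following property. For all $k\ge1$, $R\ge1$ and $m\ge C_0k^2$, some program with $m$ constraints and $C=0$ satisfies Assumption 4.1 and has*

$$v(X)\ge c_0\min\{1,\mathcal E(k)\}\qquad\text{for every }X\succeq0\text{ with }\operatorname{rank}X\le k .$$

*Proof (Sketch).* Take $X^*$ proportional to the identity in dimension about $2k$. Every matrix of rank $k$ is far from $X^*$ in nuclear norm. A Gaussian shift and an $\varepsilon$-net argument produce $m$ tests that detect this distance. Appendix E gives the full proof. ∎

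Inverting $\mathcal E$ gives the trade-off in terms of rank. For $\varepsilon\in(0,1]$, put

$$k_\varepsilon:=\min\Big\{\frac{\sqrt{R\log(2+\varepsilon^2m/R)}}{\varepsilon},\ \frac{\log(2+\varepsilon^4m)}{\varepsilon^2}\Big\}.$$

**Corollary 5.6 (Optimal Rank).** *There is a universal constant $C_1$ such that:*

1. *If $k\ge C_1k_\varepsilon$, then $\delta\le\varepsilon/8$. In the setting of Corollary 5.3, every $(\xi,\zeta)$-SOSP therefore has violation at most $\varepsilon$.*
2. *For $\varepsilon<c_0$ and $m\ge2$, consider the least $k\ge1$ such that every program satisfying Assumption 4.1 admits $X\succeq0$ with rank at most $k$ and $v(X)\le\varepsilon$. This $k$ is $\Theta(\min\{\sqrt m,k_\varepsilon\})$.*

Thus, whenever approximation allows a rank of smaller order than $\sqrt m$, local search attains the optimal order.

## 6 Application: Learning Euclidean Embeddings

Given $N\ge2$ distinct points $a_1,\dots,a_N\in\mathbb R^n$, apply the second example of Section 4 to their normalized differences, with $C=0$.

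**Corollary 6.1.** *Let $\varepsilon\in(0,1)$ and $k\ge3C_1\varepsilon^{-2}\log(2+\varepsilon^2N)$. Every $(\xi,\zeta)$-SOSP $U\in\mathbb R^{n\times k}$ of (GP) satisfies*

$$(1-\varepsilon)\|a_i-a_j\|^2\le\|U^\top(a_i-a_j)\|^2\le(1+\varepsilon)\|a_i-a_j\|^2\qquad\text{for all }i,j .$$

*Algorithm 1 finds such a matrix in $\operatorname{poly}(n,k)$ steps.*

*Proof.* There are $m=3\binom N2+1\le2N^2$ constraints, so $k_\varepsilon\le3\varepsilon^{-2}\log(2+\varepsilon^2N)$. Corollary 5.6 gives $\delta\le\varepsilon/8$. By Theorem 5.1, each normalized difference $x$ satisfies $|x^\top UU^\top x-1|\le2v(UU^\top)\le8\delta$. The step count is Theorem 5.4 with $R=2n$. ∎

The existence of a linear embedding in this dimension is the theorem of Jain (2026). Corollary 6.1 adds that every second-order stationary point of one explicit function is such an embedding. Compared with Tsikouras et al. (2024), the optimization runs over the matrix itself, the guarantee does not depend on the initialization, and the dimension is sharp.

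## 7 Concluding Remarks & Future Work

With a graded penalty, the worst stationary point has the same worst-case accuracy as the best matrix of equal rank, up to constants, whenever $m\ge C_0k^2$. The result concerns this penalty and approximate feasibility, and makes no claim about the formulation with hard constraints. Our constants are large, and the iteration bound is only meant to establish polynomiality. We also leave open how the optimal violation falls to zero as $m$ decreases from $C_0k^2$ to $k(k+1)/2$. That window affects the required rank only by a constant factor.

## A Detailed Comparison to Wolf et al. (2026)

**Problem.** Their hidden variable is an occupancy measure. Following Fatkhullin et al. (2025), they lift a short segment toward the optimum back to parameter space. Our hidden variable is a Gram matrix, and a segment toward $X^*$ generally leaves the set of rank-$k$ matrices immediately. By Theorem 5.5, some error is then unavoidable.

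**Theory.** We take from their work the plan of penalizing in the hidden variable, bounding the penalty gap by convexity, and translating that gap with $\beta\ge2\nu^*+2$. These steps appear in Lemmas C.1 and C.2 and Corollary 5.3. Lemmas C.3 and C.4 replace their invertibility assumption.

## B Useful Technical Lemmas

Throughout Appendices B–D, Assumption 4.1 holds, $\delta\le1$ and $\beta\ge2$.

**Lemma B.1 (Smooth Maximum).** *The function $\Phi$ is analytic. Let $t$ be the minimizer in its definition, and set*

$$p_i:=\Big(\frac{\tau}{t-g_i}\Big)^q,\qquad h_i:=\frac{q\,p_i}{t-g_i}.$$

1. *$\nabla\Phi(g)=p$ is a probability vector.*
2. *$\langle p,g\rangle\ge\max_ig_i-\delta$, and $\max_ig_i\le\Phi(g)\le\max_ig_i+2\delta$.*
3. *$0\le\nabla^2\Phi(g)[x,x]\le\sum_ih_ix_i^2$.*
4. *$h_i\le\kappa p_i$ for all $i$. If $p_i\le50/k^2$, then $h_i\le eq\,p_i/\delta$.*
5. *$|\nabla^3\Phi(g)[x,x,x]|\le3\kappa^2\|x\|_\infty^3$.*

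*Proof.* The function being minimized is strictly convex in $t$ and diverges at both ends of its domain. Its minimizer solves $\sum_ip_i=1$ and is analytic in $g$ by the implicit function theorem. The envelope theorem gives item 1.

Since $t-g_i=\tau p_i^{-1/q}$, Hölder's inequality gives

$$t-\langle p,g\rangle=\tau\sum_ip_i^{1-1/q}\le\tau m^{1/q}=\delta .$$

Also $t>\max_ig_i\ge\langle p,g\rangle$ and $\Phi(g)=t+\frac{\tau}{q-1}\sum_ip_i^{1-1/q}$. Item 2 follows.

Differentiating in direction $x$ gives $\dot p_i=h_i(x_i-\dot t)$. Since $\sum_i\dot p_i=0$, we have $\dot t=\bar x:=\sum_ih_ix_i/\sum_ih_i$. Thus

$$\nabla^2\Phi[x,x]=\sum_ih_i(x_i-\bar x)^2\le\sum_ih_ix_i^2,$$

which is item 3.

Next, $h_i=\frac q\delta\,p_i(mp_i)^{1/q}$, and the choice of $q$ ensures $(50m/k^2)^{1/q}\le e$. This proves the second part of item 4. It also gives $m^{1/q}\le e(k^2/50)^{1/2}\le k$. Hence $q/\tau\le\kappa$, which proves the first part.

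Finally, $\dot h_i=(q+1)h_i(x_i-\bar x)/(t-g_i)$ and $t-g_i\ge\tau$. When we differentiate $\sum_ih_i(x_i-\bar x)^2$, the term involving the derivative of $\bar x$ vanishes, because $\sum_ih_i(x_i-\bar x)=0$. Therefore

$$|\nabla^3\Phi[x,x,x]|\le\frac{2(q+1)}{\tau}\|x\|_\infty\sum_ih_i(x_i-\bar x)^2\le3\kappa^2\|x\|_\infty^3 .\qquad∎$$

At a fixed $U$, we evaluate $p$ and $h$ at $g(U)$ and define

$$\ell_i(\Delta):=\langle A_iU+B_iUD,\Delta\rangle,\qquad K_i:=U^\top B_iU+DU^\top B_iUD .$$

Note that $I/R\preceq M\preceq I$.

**Lemma B.2 (Hessian Bound).** *For all $\Delta\in\mathbb R^{n\times k}$, $w\in\mathbb R^n$ and $z\in\mathbb R^k$,*

$$\tfrac12\nabla^2P(U)[\Delta,\Delta]\le\langle Z,\Delta\Delta^\top\rangle+\langle M,\Delta D\Delta^\top\rangle+2\sum_ih_i\,\ell_i(\Delta)^2,\tag{2}$$

$$\ell_i(wz^\top)^2\le2\|w\|_{B_i}^2\;z^\top K_iz .\tag{3}$$

*Proof.* In direction $\Delta$, the first derivative of $g_i$ is $2\ell_i(\Delta)$. The second is $2\langle A_i,\Delta\Delta^\top\rangle+2\langle B_i,\Delta D\Delta^\top\rangle$. The chain rule and Lemma B.1(3) give (2).

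Since $\|B_i^{-1/2}A_iB_i^{-1/2}\|\le1$,

$$|\ell_i(wz^\top)|\le|w^\top A_iUz|+|w^\top B_iUDz|\le\|w\|_{B_i}\big(\|Uz\|_{B_i}+\|UDz\|_{B_i}\big).$$

Squaring gives (3). ∎

## C Proof of Theorem 5.1

Fix a $(\xi,\zeta)$-SOSP $U$ and let $X=UU^\top$.

### C.1 From a Certificate to Global Optimality

**Lemma C.1 (First-Order Bound).** *We have $\omega(X)\le8$, $\|U\|_F^2\le8R$, and*

$$\frac{\langle C,X\rangle}{\beta}+v(X)\le2\delta-\langle p,b\rangle .$$

*Proof.* The gradient formula gives

$$\tfrac12\langle\nabla P(U),U\rangle=\langle Z,X\rangle+\langle M,UDU^\top\rangle=\frac{\langle C,X\rangle}{\beta}+\langle p,g(U)\rangle+\langle p,b\rangle .$$

The graded terms are nonnegative, so $\max_ig_i(U)\ge v(X)$. Lemma B.1(2) then yields

$$\frac{\langle C,X\rangle}{\beta}+v(X)\le\frac\xi2\|U\|_F+\delta-\langle p,b\rangle .\tag{4}$$

Write $\omega=\omega(X)$. By (1) and $\beta\ge2$, the left side is at least $\omega/2-1$. The right side is at most $\frac\xi2\sqrt{R\omega}+2$. Since $\xi\sqrt R\le\frac12$, we get $\omega\le6+\frac12\sqrt\omega$, and so $\omega\le8$. Now (1) gives $\|U\|_F^2\le8R$. Hence $\frac\xi2\|U\|_F\le\xi\sqrt{2R}\le\delta$, and (4) gives the claim. ∎

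**Lemma C.2 (Certificate).** *If $Z+2\delta M\succeq0$, then the conclusion of Theorem 5.1 holds.*

*Proof.* Feasibility of $X^*$ gives $\langle M,X^*\rangle\le1$ and $\langle Z,X^*\rangle\le F^*/\beta+\langle p,b\rangle$. Thus

$$0\le\langle Z+2\delta M,X^*\rangle\le F^*/\beta+\langle p,b\rangle+2\delta .$$

Substitute this bound on $-\langle p,b\rangle$ into Lemma C.1 and multiply by $\beta$. ∎

### C.2 Existence of the Certificate

The next two lemmas together show that $Z+2\delta M\succeq0$.

**Lemma C.3 (Separated Eigenvalues).** *If $Z+2\delta M\not\succeq0$, there are vectors $w_1,\dots,w_k$ and numbers $\mu_1,\dots,\mu_k$ with*

$$Zw_j=-\mu_jMw_j,\qquad w_j^\top Mw_{j'}=\mathbf 1\{j=j'\},\qquad|\mu_j-d_j|\le\frac{\delta}{4k}.\tag{5}$$

*Proof.* Choose $w_0$ with $\|w_0\|_M=1$ and $w_0^\top Zw_0<-2\delta$. Then $\|w_0\|^2\le R$. Fix $j$ and apply (2) to $\Delta=w_0e_j^\top$. We have $e_j^\top K_ie_j\le2\|u_j\|^2$, $h_i\le\kappa p_i$, and $\sum_ip_i\|w_0\|_{B_i}^2=1$. With (3), this gives

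$$-\frac\delta8=-\frac{\zeta R}{2}\le\tfrac12\nabla^2P(U)[\Delta,\Delta]\le-2\delta+d_j+8\kappa\|u_j\|^2 .$$

Since $d_j\le\delta$, we obtain $\|u_j\|^2\ge\delta/(16\kappa)=\delta^2/(16qk)$. In particular, $\|u_j\|\ge\delta/(4qk)$.

Let $\tilde Z=M^{-1/2}ZM^{-1/2}$ and $\tilde u_j=M^{1/2}u_j$. The $j$-th column of $\nabla P(U)$ is $2(Z+d_jM)u_j$, so

$$\frac{\|(\tilde Z+d_jI)\tilde u_j\|}{\|\tilde u_j\|}\le\frac{\sqrt R\,\xi/2}{\|u_j\|/\sqrt R}\le\frac{2Rqk\,\xi}{\delta}=\frac{\delta}{4k}.$$

The symmetric matrix $\tilde Z$ therefore has an eigenvalue $-\mu_j$ within $\delta/(4k)$ of $-d_j$. The $d_j$ are $\delta/k$ apart, so these eigenvalues are distinct and have orthonormal eigenvectors $\tilde w_j$. Take $w_j=M^{-1/2}\tilde w_j$. ∎

**Lemma C.4 (Negative Curvature).** *No vectors and numbers satisfy (5).*

*Proof.* Suppose they do. Let $s=\lfloor k/4\rfloor$, so that $k/5\le s\le k/4$, and let $J=\{k-s+1,\dots,k\}$.

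**(1) A subspace of cheap columns.** Put $K=U^\top U+DU^\top UD$. Then $K_i\preceq K$ for all $i$. By Lemma C.1, $\operatorname{Tr}K\le16R$ and $\operatorname{Tr}K_i\le2\omega(X)\le16$.

Take orthonormal eigenvectors for the $s$ smallest eigenvalues of the leading $2s\times2s$ block of $K$. Pad them with zeros to obtain $z_1,\dots,z_s\in\mathbb R^k$, and let $T$ be their span. Each of these eigenvalues is at most $16R/(s+1)\le64R/k$. Every unit vector $z\in T$ thus satisfies

$$z^\top Dz\le\frac\delta2,\qquad z^\top K_iz\le\min\Big\{16,\frac{64R}{k}\Big\}\le\frac{64\rho}{k}.$$

The map $z\mapsto\ell_i(wz^\top)$ is linear, so (3) gives, for every $w$,

$$\sum_{a=1}^s\ell_i(wz_a^\top)^2=\max_{z\in T,\ \|z\|=1}\ell_i(wz^\top)^2\le\frac{128\rho}{k}\|w\|_{B_i}^2 .\tag{6}$$

**(2) Many directions of negative Lagrangian curvature.** For $\Gamma\in\mathbb R^{J\times[s]}$, define

$$\Delta(\Gamma):=\sum_{j\in J}w_jy_j^\top,\qquad y_j:=\sum_{a=1}^s\Gamma_{ja}z_a\in T .$$

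For $j\in J$, we have $\mu_j\ge\delta(k-s+1)/k-\delta/(4k)\ge3\delta/4$. By (5), the matrix $\Delta=\Delta(\Gamma)$ satisfies

$$\langle Z,\Delta\Delta^\top\rangle+\langle M,\Delta D\Delta^\top\rangle=\sum_{j\in J}\big(y_j^\top Dy_j-\mu_j\|y_j\|^2\big)\le-\frac\delta4\|\Gamma\|_F^2 .\tag{7}$$

Moreover, $\|\Delta\|_F^2\le R\langle M,\Delta\Delta^\top\rangle=R\|\Gamma\|_F^2$.

**(3) Heavy constraints.** Call $i$ *heavy* if $p_i>2/s^2$, and *light* otherwise. There are fewer than $s^2/2$ heavy indices. Hence

$$\mathcal N:=\{\Gamma:\ \ell_i(\Delta(\Gamma))=0\text{ for all heavy }i\}$$

has dimension greater than $s^2/2$.

**(4) Light constraints.** A light index has $p_i\le50/k^2$, so $h_i\le eq\,p_i/\delta$. Consider the positive semidefinite quadratic form

$$Q(\Gamma):=2\sum_{i\text{ light}}h_i\,\ell_i(\Delta(\Gamma))^2 .$$

By (6), its trace on $\mathbb R^{J\times[s]}$ satisfies

$$\operatorname{Tr}Q=2\sum_{i\text{ light}}h_i\sum_{j\in J}\sum_{a=1}^s\ell_i(w_jz_a^\top)^2\le\frac{256\,eq\rho}{\delta k}\sum_{j\in J}\sum_ip_i\|w_j\|_{B_i}^2=\frac{256\,eq\rho\,s}{\delta k}.$$

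Averaging over an orthonormal basis of $\mathcal N$ yields $\Gamma\in\mathcal N$ with $\|\Gamma\|_F=1$ and

$$Q(\Gamma)\le\frac{2\operatorname{Tr}Q}{s^2}\le\frac{2560\,eq\rho}{\delta k^2}=\frac{2e}{45}\,\delta<\frac\delta8 .$$

**(5) Contradiction.** For $\Delta=\Delta(\Gamma)$, the heavy indices contribute nothing to (2). Combining (2) and (7) gives

$$\tfrac12\nabla^2P(U)[\Delta,\Delta]<-\frac\delta4+\frac\delta8=-\frac{\zeta R}{2}\le-\frac\zeta2\|\Delta\|_F^2 .$$

This contradicts second-order stationarity. ∎

Lemmas C.3 and C.4 give $Z+2\delta M\succeq0$, and Lemma C.2 completes the proof of Theorem 5.1. ∎

## D Proof of Theorem 5.4

**(1) Sublevel sets.** By (1) and Lemma B.1(2),

$$P(U)\ge\tfrac12\omega(UU^\top)-1\ge\frac{\|U\|_F^2}{2R}-1,\qquad P(0)\le3 .$$

Thus $P$ is coercive and bounded below by $-1$. Every point within distance $1$ of $\{P\le3\}$ lies in the ball $\mathcal B=\{\|U\|_F\le4\sqrt R\}$.

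**(2) Derivative bounds.** Consider derivatives at a point of $\mathcal B$ in a unit direction. We have $|g_i'|\le16\sqrt R$, $|g_i''|\le4$ and $g_i'''=0$. Assumption 4.1 implies $\|C\|\le1$, so the first two derivatives of the cost term are bounded by $4\sqrt R$ and $1$. Lemma B.1 and Cauchy–Schwarz give $|\nabla^2\Phi[x,y]|\le\kappa\|x\|_\infty\|y\|_\infty$. By the chain rule,

$$|P'|\le20\sqrt R,\qquad|P''|\le5+256R\kappa\le L_1,$$

$$|P'''|\le3\kappa^2(16\sqrt R)^3+3\kappa\cdot64\sqrt R\le L_2 .$$

**(3) Algorithm 1.** Every step taken from $\{P\le3\}$ has length at most $1$, so these bounds hold along it. By Taylor's theorem, a gradient step decreases $P$ by at least $\xi^2/(2L_1)$. A curvature step decreases it by at least

$$\frac\zeta2\Big(\frac{2\zeta}{L_2}\Big)^2-\frac{L_2}{6}\Big(\frac{2\zeta}{L_2}\Big)^3=\frac{2\zeta^3}{3L_2^2}.$$

The iterates therefore stay in $\{P\le3\}$, and the algorithm stops after $O(L_1\xi^{-2}+L_2^2\zeta^{-3})$ steps. Since $1/\delta\le k/\sqrt q$, this is $O(R^6k^{11}\sqrt q)$. Finally, $\delta\le1$ implies $\sqrt q\le k$. The stopping rule is the definition of a $(\xi,\zeta)$-SOSP.

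**(4) Gradient descent.** We use two published facts.

- Let $f$ be analytic. Suppose a bounded sequence satisfies $f(x_t)-f(x_{t+1})\ge c\|\nabla f(x_t)\|\|x_{t+1}-x_t\|$ for some $c>0$, and $x_{t+1}=x_t$ whenever $f(x_{t+1})=f(x_t)$. Then the sequence converges (Absil et al., 2005).
- Let $f\in C^2$ with $\|\nabla^2f\|\le L$ everywhere, and use a step size below $1/L$. The starting points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).

Choose a sublevel set $S$ of $P$ containing the support of $U_0$. It is compact. Let $\tilde P$ be smooth, compactly supported and equal to $P$ on an open ball containing the closed $1$-neighborhood of $S$. For a small enough step size $\eta$, each step from $S$ has length at most $1$ and decreases $P$ by at least $\frac\eta2\|\nabla P\|_F^2$. The iterates thus remain in $S$ and coincide with those for $\tilde P$.

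The first fact, applied to $P$, shows that they converge. The limit is critical because the squared gradient norms are summable. The second fact, applied to $\tilde P$, shows that the Hessian at the limit is almost surely positive semidefinite. ∎

## E Lower Bound and Rank Complexity

### E.1 Detecting Nuclear Norm with Few Tests

We use two classical results.

- An $n\times r$ standard Gaussian matrix $W$ has $\mathbb E\|W\|\le\sqrt n+\sqrt r$ (Davidson and Szarek, 2001).
- For any Borel probability measure on $\mathbb R^d$ and $\eta\in(0,\frac12]$, some set of $O(d\eta^{-1}\log(1/\eta))$ points in its support meets every closed half-space of measure at least $\eta$. This is the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989).

**Lemma E.1.** *There is a universal constant $C_2\ge1$ such that the following holds for $n\ge r\ge1$ and $\sigma\in(0,1]$. Some set $\mathcal G\subset\mathbb R^{n\times r}$ of at most $C_2\,nr\,e^{2\sigma^2nr}$ matrices, each of spectral norm at most $1$, satisfies*

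$$\max_{G\in\mathcal G}\langle G,Y\rangle\ge\frac\sigma5\|Y\|_*\qquad\text{for all }Y\in\mathbb R^{n\times r}.$$

*Proof.* Let $\gamma$ be the law of $W$, and fix $Y$. By Markov's inequality and symmetry, the set

$$S=\{W:\ \|W\|\le4\sqrt n,\ \langle W,Y\rangle\ge0\}$$

has $\gamma(S)\ge\frac14$. Choose $V\in\mathbb R^{n\times r}$ with orthonormal columns and $\langle V,Y\rangle=\|Y\|_*$, and put $H=\sigma\sqrt n\,V$. A change of measure and Cauchy–Schwarz give

$$\gamma(S)=\mathbb E\big[\mathbf 1_{S+H}(W)\,e^{\langle W,H\rangle-\|H\|_F^2/2}\big]\le\gamma(S+H)^{1/2}\,e^{\|H\|_F^2/2}.$$

Hence $\gamma(S+H)\ge\eta:=e^{-\sigma^2nr}/16$. Every $W\in S+H$ has $\|W\|\le5\sqrt n$ and $\langle W,Y\rangle\ge\sigma\sqrt n\|Y\|_*$.

Now consider the law of $W/(5\sqrt n)$ conditioned on $\|W\|\le5\sqrt n$. It does not depend on $Y$. It gives measure at least $\eta$ to each half-space $\{G:\langle G,Y\rangle\ge\sigma\|Y\|_*/5\}$. Apply the $\varepsilon$-net theorem and use $\eta^{-1}\log(1/\eta)\le\eta^{-2}$. ∎

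### E.2 Proof of Theorem 5.5

**(1) Construction.** Set

$$C_0=(19C_2)^2,\qquad L=\lfloor\min\{R,k\}\rfloor,\qquad r=\lceil2k/L\rceil,\qquad n=Lr .$$

Then $2k\le n\le3k$. Split the identity into column blocks $I_n=[E_1,\dots,E_L]$ of width $r$, and let $X^*=I_n/(3r)$. Take $\mathcal G$ from Lemma E.1 with

$$\sigma^2=\min\Big\{1,\frac{\log(m/k^2)}{4nr}\Big\}.$$

For $a\in[L]$ and $G\in\mathcal G$, let $\Pi$ be the orthogonal projector onto the span of the columns of $E_a$ and $G$. Define

$$A=\tfrac12(E_aG^\top+GE_a^\top),\qquad B=\Pi+(I-\Pi)/R .$$

Impose $\langle A,X\rangle\le\langle A,X^*\rangle$ and $\langle B,X\rangle\le1$, both with scale matrix $B$. Add the trivial constraint, with any of these scale matrices.

**(2) Admissibility.** We have $A=\Pi A\Pi$ and $\|A\|\le1$, so $\pm A\preceq\Pi\preceq B$. Also $I/R\preceq B\preceq I$. Since $\Pi$ has rank at most $2r$ and $L\le R$,

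$$|\langle A,X^*\rangle|\le\langle B,X^*\rangle\le\frac{2r+n/R}{3r}\le1 .$$

Thus $X^*$ is feasible and Assumption 4.1 holds. The number of constraints is

$$2L|\mathcal G|+1\le2C_2n^2e^{2\sigma^2nr}+1\le19C_2k^2\sqrt{m/k^2}\le m .$$

We repeat the trivial constraint to reach exactly $m$.

**(3) Violation.** Let $X\succeq0$ have rank at most $k$, and put $Y=X-X^*$. On $\ker X$, which has dimension at least $n/2$, the matrix $Y$ acts as multiplication by $-1/(3r)$. Hence

$$\frac L6=\frac{n}{6r}\le\|Y\|_*\le\sum_{a=1}^L\|YE_a\|_* .$$

Some block therefore has $\|YE_a\|_*\ge1/6$. For this block, Lemma E.1 supplies $G\in\mathcal G$ with

$$v(X)\ge\langle A,Y\rangle=\langle G,YE_a\rangle\ge\sigma/30 .$$

Finally, $nr=n^2/L\le18k^2/\min\{R,k\}$ and $\log(m/k^2)\ge\frac12\log(2+m/k^2)$. Thus $\sigma\ge\min\{1,\mathcal E(k)/12\}$, and the theorem holds with $c_0=1/360$. ∎

### E.3 Proof of Corollary 5.6

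Write $\mathcal E=\min\{\mathcal E_1,\mathcal E_2\}$, where

$$\mathcal E_1(k)=\frac{\sqrt{R\log(2+m/k^2)}}{k},\qquad\mathcal E_2(k)=\sqrt{\frac{\log(2+m/k^2)}{k}} .$$

Both functions decrease on $(0,\infty)$. Let $k_1,k_2$ be the two terms in the definition of $k_\varepsilon$, and put $x_1=\varepsilon^2m/R$ and $x_2=\varepsilon^4m$. For $i\in\{1,2\}$ and $\lambda>0$, substitution gives

$$\mathcal E_i(\lambda k_i)=\frac{\varepsilon}{\lambda^{1/i}}\left(\frac{\log\big(2+x_i/(\lambda^2\log^i(2+x_i))\big)}{\log(2+x_i)}\right)^{1/2}.$$

For $\lambda\ge2$, the ratio of logarithms is at most $1$. For $\lambda\le1$, it is bounded below by a positive universal constant, because at $\lambda=1$ it is positive and continuous in $x_i\ge0$ and tends to $1$ as $x_i\to\infty$. By monotonicity, there is a universal $c>0$ with

$$\mathcal E(\lambda k_\varepsilon)\le\frac{\varepsilon}{\sqrt\lambda}\quad(\lambda\ge2),\qquad\mathcal E(\lambda k_\varepsilon)\ge\frac{c\,\varepsilon}{\sqrt\lambda}\quad(\lambda\le1).\tag{8}$$

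The first inequality and $\delta=O(\mathcal E(k))$ prove item 1.

For the upper bound in item 2, set $C=0$. The function $P$ is coercive, so it has a global minimizer, and item 1 shows that rank $O(k_\varepsilon)$ suffices. Rank $O(\sqrt m)$ also suffices. Indeed, any $m$ linear equations with a positive semidefinite solution have one whose rank $r$ satisfies $r(r+1)/2\le m$ (Barvinok, 1995; Pataki, 1998). We apply this to the equations $\langle A_i,X\rangle=\langle A_i,X^*\rangle$.

For the lower bound, let $1\le k\le c'\min\{\sqrt m,k_\varepsilon\}$ with a small enough universal constant $c'$. Then $m\ge C_0k^2$, and (8) gives $c_0\mathcal E(k)>\varepsilon$. Since also $c_0>\varepsilon$, Theorem 5.5 provides a program on which every $X\succeq0$ of rank at most $k$ has violation greater than $\varepsilon$. ∎
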